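# A Restarted Mann–Halpern Algorithm for Mappings with an Unknown Lyapunov Function and Generalized Mixed Equilibrium Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a strongly convergent algorithm for a common solution of a generalized mixed equilibrium problem and countably many fixed point problems for closed mappings. The space $E$ is reflexive, smooth and strictly convex, and $E$ and $E^*$ have the Kadec-Klee property. The equilibrium problem either satisfies the usual monotonicity and continuity conditions, or is upper semicontinuous with solvable regularizations. Quasi-$\phi$-asymptotic nonexpansiveness is replaced by the existence of a common Lyapunov function, *which the algorithm does not know*. This function is convex in the dual variable and well posed on convex sets. The resolvents and the projection onto the domain do not increase it, and powers of the mappings increase it by at most known factors tending to 1. In the monotone, quasi-$\phi$-asymptotically nonexpansive case with a common solution, the same algorithm converges to the generalized projection of the starting point onto the solution set, without Lipschitz or boundedness assumptions.

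## 1. Introduction

In what follows, $E$ is a real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. The fixed point set of a mapping $T$ is written $F(T)$. Given $\Theta:C\times C\to\mathbb R$, $A:C\to E^*$ and $\psi:C\to\mathbb R$, put
$$H(x,y)=\Theta(x,y)+\langle y-x,Ax\rangle+\psi(y)-\psi(x).$$
The generalized mixed equilibrium problem asks for $u\in C$ with
$$H(u,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is called $\Omega$. Three familiar cases are the following.

(I) For $A=0$, it is the mixed equilibrium problem.

(II) For $\Theta=0$, it is the mixed variational inequality.

(III) For $A=0$ and $\psi=0$, it is the equilibrium problem of Blum and Oettli [1].

In 2011, Zhu and Chang [2, Theorem 3.1] treated the monotone problem (1.1) together with two closed, uniformly Lipschitz, quasi-$\phi$-asymptotically nonexpansive mappings. Their space is uniformly smooth and strictly convex with the Kadec-Klee property, and the common solution set $G$ is nonempty and bounded. Their hybrid method converges strongly to the generalized projection $\Pi_Gx_0$. For earlier results on relatively nonexpansive mappings, see [3, 4].

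Between 2012 and 2014, such theorems were obtained for countable families of total quasi-$\phi$-asymptotically nonexpansive mappings [5, 6] and for the intermediate-sense class [7]. Hao [8] worked in reflexive, smooth, strictly convex spaces for which $E$ and $E^*$ have the Kadec-Klee property. Bregman versions that need no demiclosedness are due to Bauschke, Chen and Wang [9] and, in 2026, to Uba [10].

All these methods build half-spaces from the function that the mappings decrease, namely $\phi(p,\cdot)$ or a given Bregman distance. If the mappings decrease some other function, a half-space can exclude every solution (Example 3.7).

Methods that do not use the decreasing function have needed other hypotheses. Zangwill's descent principle [11] requires compactness. Mann's iteration [12] need not converge strongly [13]. The standard theorems on Halpern's iteration [14] for quasi-nonexpansive mappings require demiclosedness. Kwon's adaptive iterations [15] come with guarantees on residuals.

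Here we prove strong convergence for merely closed mappings when a suitable convex Lyapunov function exists but is unknown. No modulus of convexity is supplied, and the function need not be smooth or come from a norm. When the hypotheses of [2] happen to hold, the limit is still $\Pi_Gx_0$. Our scheme differs from the one in [2], and we claim no rate of convergence.

The scheme borrows several ideas. It averages by Mann's matrices [12]. Its anchoring step is related to Haugazeau's method [16], to adaptive Halpern parameters [17] and to the averaging of quadratic minorants in [18]. Its restarts follow the finite-injury pattern of computability theory [19].

## 2. Preliminaries

A norm has the *Kadec-Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. We make the following standing assumption:

**(E)** $E$ is reflexive, smooth and strictly convex, and both $E$ and $E^*$ have the Kadec-Klee property.

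Let $J$ be the normalized duality mapping, and let
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

**Remark 2.1.** We use these standard facts [20, 21].

(i) Under (E), $E^*$ is strictly convex, and $J:E\to E^*$ is a norm-preserving homeomorphism for the norm topologies.

(ii) If $E$ is uniformly smooth, then $E^*$ is uniformly convex. In particular, the spaces of [2] satisfy (E).

(iii) Call $g$ *uniformly convex on bounded sets* if, for each bounded $B\subset\operatorname{dom}g$ and $\varepsilon>0$, there is $\delta>0$ such that
$$g\Big(\frac{f+f'}2\Big)\le\frac{g(f)+g(f')}2-\delta\qquad(f,f'\in B,\ \|f-f'\|\ge\varepsilon).$$
The square of a uniformly convex norm has this property.

**Lemma 2.2** (see [22]). *For $y\in E$, the function $\phi(\cdot,y)$ has a unique minimizer $\Pi_Cy$ on $C$, and*
$$\phi(p,\Pi_Cy)+\phi(\Pi_Cy,y)\le\phi(p,y),\quad\forall p\in C.$$
*Moreover, $\phi\ge0$, and $\phi(x,y)=0$ only if $x=y$.*

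We write $\Pi_Gy$ for the minimizer of $\phi(\cdot,y)$ on any set $G$ on which it exists and is unique. A mapping $T:C\to C$ is *closed* if $x_n\to x$ and $Tx_n\to y$ imply $Tx=y$.

For $r>0$ and $x\in C$, the regularized equilibrium problem is to find $u\in C$ with
$$H(u,y)+\frac1r\langle y-u,Ju-Jx\rangle\ge0,\quad\forall y\in C.\tag{2.1}$$
We assume one of the following two conditions.

**(H1)** $A$ is continuous and monotone, $\psi$ is convex and lower semicontinuous, and for all $x,y,z\in C$:

- $(A_1)$ $\Theta(x,x)=0$;
- $(A_2)$ $\Theta(x,y)+\Theta(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$;
- $(A_4)$ $\Theta(x,\cdot)$ is convex and lower semicontinuous.

**(H2)** Each $H(\cdot,y)$ is upper semicontinuous, and a solution $K_rx$ of (2.1) is given for all $r>0$ and $x\in C$.

**Lemma 2.3** (see [3, 23]). *Under (H1), $H$ satisfies $(A_1)$–$(A_4)$ and (2.1) has a unique solution $K_rx$. Also, $\phi(p,K_rx)\le\phi(p,x)$ for all $p\in\Omega$.*

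**Definition 2.4.** A proper convex function $g:X\to[0,\infty]$ on a Banach space $X$ is *well posed on convex sets* if, for each nonempty convex $D\subset\operatorname{dom}g$, every sequence $\{f_n\}\subset D$ with $g(f_n)\to\inf_Dg$ converges in norm.

The next lemma adapts the classical argument for best approximation [24].

**Lemma 2.5.** *Let $X$ be reflexive, with a strictly convex Kadec-Klee norm $|\cdot|$. Suppose that $Q(f,\sigma)=\frac12|f|^2-\sigma$ is bounded below on a convex set $D\subset X\times\mathbb R$. If $(f_n,\sigma_n)$ is a minimizing sequence for $Q$ on $D$, then $\{f_n\}$ converges in norm.*

*Proof.* Let $\gamma=\inf_DQ$. By continuity, $Q\ge\gamma$ on $\overline D$, which is weakly closed. Evaluating $Q$ at midpoints gives
$$\gamma\le\tfrac12Q(f_n,\sigma_n)+\tfrac12Q(f_m,\sigma_m)-\tfrac18(|f_n|-|f_m|)^2.$$
Hence $|f_n|$ tends to some $\ell$, and $\sigma_n\to\sigma:=\frac12\ell^2-\gamma$.

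If $f$ is a weak subsequential limit of $\{f_n\}$, then $(f,\sigma)\in\overline D$, so $|f|\ge\ell$. Thus $|f|=\ell$, and the subsequence converges in norm. The midpoint of two such limits also has norm at least $\ell$, so the two limits coincide. Reflexivity finishes the proof. □

**Lemma 2.6.** *Let $X$ be reflexive and $g:X\to[0,\infty]$ proper and convex.*

(a) *If $g$ is well posed on convex sets, its sublevel sets are bounded.*

(b) *If $g-|\cdot|^2$ is convex for some equivalent strictly convex Kadec-Klee norm, then $g$ is well posed on convex sets.*

(c) *The same holds if $g$ is uniformly convex on bounded sets and has bounded sublevel sets.*

*Proof.* (a) Let $\gamma=\inf g$. Some set $\{g\le\gamma+\delta\}$ with $\delta>0$ is bounded, since otherwise there would be an unbounded minimizing sequence. Fix $f_0$ with $g(f_0)\le\gamma+\delta/2$. For $c>\gamma$, put $\theta=\min\{1,\delta/(2c-2\gamma)\}$. The map $f\mapsto(1-\theta)f_0+\theta f$ sends $\{g\le c\}$ into that bounded set.

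(b) For convex $D\subset\operatorname{dom}g$, apply Lemma 2.5 to the convex set $\{(f,\sigma):f\in D,\ 2\sigma\le|f|^2-g(f)\}$.

(c) A minimizing sequence is bounded, and the midpoint inequality shows that it is Cauchy. □

**Lemma 2.7.** *Let $x_0\in C$, $y\in E$, $s\in\mathbb R$ and $0<a\le1$. The function*
$$h(v)=\max\{\phi(v,x_0)+1-a,\ s+a\phi(v,y)\}$$
*has a unique minimizer $x$ on $C$. With $t=h(x)$, we have $t\ge s$, and:*

(a) *$x=\Pi_CJ^{-1}(\lambda Jx_0+(1-\lambda)Jy)$ for some $\lambda\in[0,1]$;*

(b) *$t+a\phi(p,x)\le h(p)$ for all $p\in C$;*

(c) *if $s\ge1+\phi(\Pi_Cy,x_0)$, then $x=\Pi_Cy$.*

*Proof.* Write $h=\max\{h',h''\}$ in the displayed order. Both functions are continuous, coercive and strictly convex, so $x$ exists and is unique. Clearly $t\ge s$.

By the subdifferential formula for a maximum [21], there is $\theta\in[0,1]$ such that $x$ minimizes $\theta h'+(1-\theta)h''$ on $C$, with minimum value $t$. This function equals $b\phi(\cdot,z)+c$ for a constant $c$, where
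$$b=\theta+(1-\theta)a\ge a,\qquad Jz=b^{-1}\big(\theta Jx_0+(1-\theta)aJy\big).$$
Thus $x=\Pi_Cz$, which is (a). Lemma 2.2 gives
$$h(p)\ge b\phi(p,z)+c\ge b\phi(p,x)+t,$$
which proves (b). In case (c), $h(\Pi_Cy)=h''(\Pi_Cy)=\min_Ch''\le\min_Ch$. □

## 3. Main Results

Let $T_i:C\to C$ $(i\ge1)$ be mappings, and put $G=\Omega\cap\bigcap_iF(T_i)$. Finite families are included by repetition. We are given factors $k_{i,m}:C\to[1,\infty)$ such that $k_{i,m}(x)\to1$ as $m\to\infty$, for each $i$ and $x$. No uniformity in $i$ or $x$ is required.

**Definition 3.1.** A function $V:E\to[0,\infty]$ is a *Lyapunov function* for these data if:

- **(L1)** $V\circ J^{-1}$ is convex and well posed on convex sets;
- **(L2)** $V(T_i^mx)\le k_{i,m}(x)V(x)$ and $V(K_rx)\le V(x)$ for all $x\in C$, $i,m\ge1$ and $r>0$;
- **(L3)** $V(\Pi_Cy)\le V(y)$ for all $y\in E$.

Condition (L3) is automatic if $V=\infty$ outside $C$. For $p\in C$, the function $V_p=1+\phi(p,\cdot)$ satisfies (L1) and (L3), by Lemmas 2.6(b) and 2.2.

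The algorithm averages points carrying real labels. For $x\in E$ and $t\in\mathbb R$, set
$$[x,t]=\big(Jx,\ t+\tfrac12\|x\|^2\big)\in E^*\times\mathbb R .$$
Every $w\in E^*\times\mathbb R$ has exactly one such representation. We write $w^*=Jx$, $\rho(w)=t$ and $V(w)=V(x)$.

On $E^*\times\mathbb R$, the label $\rho(f,\sigma)=\sigma-\frac12\|f\|^2$ is concave, and every Lyapunov function is convex. For $a\ge\frac12$, the function
$$(aV_p+\rho)(f,\sigma)=a(1+\|p\|^2)-2a\langle p,f\rangle+(a-\tfrac12)\|f\|^2+\sigma\tag{3.1}$$
is convex too.

Fix numbers $\lambda_{l,i}\ge0$ $(0\le i\le l)$ with $\sum_i\lambda_{l,i}=1$. The *mean* of a list in $E^*\times\mathbb R$ is
$$M(e_0,\dots,e_l)=\sum_{i=0}^l\lambda_{l,i}e_i .$$
We consider two choices of weights.

**(M1)** Every finite probability vector with rational entries, padded with zeros, occurs as a row $(\lambda_{l,i})_i$ for infinitely many $l$.

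**(M2)** $M(e_0,\dots,e_{l+1})=\frac12M(e_0,\dots,e_l)+\frac12e_{l+1}$ for all $l\ge0$.

Weights satisfying (M1) are obtained by enumeration. Under (M2), only the current mean of a list has to be stored.

Put $a_n=(n+2)/(2n+2)$, so that $a_0=1$ and $a_n$ decreases strictly to $\frac12$. Choose $x_0\in C$ and $r_n$ with $\inf_nr_n>0$. At step $n$ we have a labelled point $w_n=[y_n,s_n]$ and one finite list $L_n^j$ for each *level* $j\ge1$. All but finitely many lists equal $(w_n)$. Initially $w_0=[x_0,0]$ and every list is $(w_0)$. Step $n\ge0$ has three parts.

**(S1)** Compute
$$\begin{gathered}h_n(v)=\max\{\phi(v,x_0)+1-a_n,\ s_n+a_n\phi(v,y_n)\},\\ x_n=\operatorname*{argmin}_{v\in C}h_n(v),\qquad t_n=h_n(x_n).\end{gathered}$$
For $n=0$ this returns $x_0$.

**(S2)** Choose $m_n\ge1$ such that $k_{i,m}(x_n)\le a_n/a_{n+1}$ for $1\le i\le n$ and $m\in\{m_n,m_n+1\}$. Set
$$u_n=K_{r_n}x_n,\qquad Z_n=\{x_n,u_n\}\cup\{T_i^{m_n}x_n,\ T_i^{m_n+1}x_n:1\le i\le n\}.$$

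**(S3)** Find the least $j$ for which some $z\in Z_n$ satisfies
$$\|Jz-M(L_n^j)^*\|>1/j .$$
We say that level $j$ *acts*. Append $[z,t_n]$ to its list, and let $w_{n+1}$ be the new mean of that list. Replace every list of level greater than $j$ by $(w_{n+1})$, and keep the lists of smaller level. If there is no such $j$, keep all lists and put $w_{n+1}=w_n$.

No Lyapunov function occurs in these rules.

**Theorem 3.2.** *Assume (E), and assume (H1) or (H2). Let every $T_i$ be closed, and suppose that there is a Lyapunov function $V$ with $V(x_0)<\infty$. Suppose also that one of the following holds:*

(i) *the weights satisfy (M1);*

(ii) *the weights satisfy (M2), $E$ is uniformly smooth, and $V\circ J^{-1}$ is uniformly convex on bounded sets.*

*Then $G\ne\emptyset$, and the sequence $\{x_n\}$ generated by (S1)–(S3) converges strongly to a point $q\in G$. Moreover,*
$$\phi(q,x_0)+\tfrac12\phi(p,q)\le\phi(p,x_0)\tag{3.2}$$
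*for every $p\in C$ such that $V_p$ satisfies (L2).*

*Proof.* For $j\ge0$, let $W_n^j$ be the convex hull of the entries of all lists $L_n^{j'}$ with $j'>j$. It contains $w_n$. If no level $\le j$ acts at step $n$, then
$$W_{n+1}^j\subset\operatorname{conv}\big(W_n^j\cup\{[z,t_n]:z\in Z_n\}\big).\tag{3.3}$$
For $j=0$ this holds at every step. By (S2), any nonnegative function $U$ satisfying (L2) obeys
$$a_{n+1}U(z)\le a_nU(x_n),\quad\forall z\in Z_n.\tag{3.4}$$
The rest of the argument has five steps.

**(I) All generated points are bounded.**

We show by induction that $a_nV\le V(x_0)$ on $W_n^0$. This is clear for $n=0$. Suppose it holds for $n$. Lemma 2.7(a), (L3) and convexity give
$$V(x_n)\le\max\{V(x_0),V(y_n)\},$$
so $a_nV(x_n)\le V(x_0)$. Now (3.4), (3.3) and convexity give the assertion for $n+1$.

Consequently $V\le2V(x_0)$ on every $W_n^0$ and, by (L3), at every $\Pi_Cy_n$. Lemma 2.6(a) shows that all the corresponding points of $E$ lie in one bounded set. In particular,
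$$R:=1+\sup_n\phi(\Pi_Cy_n,x_0)<\infty .$$

**(II) Estimates between two actions of a level.**

Suppose that some level acts infinitely often, and let $j$ be the least such level. After the last action of a smaller level, if there is one, the list of level $j$ is never replaced. It therefore grows into an infinite sequence $e_0,e_1,\dots$.

Put $b_l=M(e_0,\dots,e_l)$. For $l\ge1$, let $n_l$ be the step at which $e_l$ is appended. By (S3),
$$\|e_{l+1}^*-b_l^*\|>1/j.\tag{3.5}$$
Also $W_{n_l+1}^j=\{b_l\}$, and (3.3) holds for $n_l<n<n_{l+1}$.

Since $t_n\ge s_n=\rho(w_n)$ and $\rho$ is concave, induction gives
$$\rho\ge\rho(b_l)\ \text{ on }W_n^j,\qquad t_n\ge s_n\ge\rho(b_l)\qquad(n_l<n\le n_{l+1}).$$
Taking $n=n_{l+1}$, we obtain
$$\rho(e_{l+1})\ge\rho(b_l).\tag{3.6}$$

Suppose in addition that $\rho(b_l)\ge R$. Then $s_n\ge R$ throughout this range of $n$. By Lemma 2.7(c), $x_n=\Pi_Cy_n$, so $V(x_n)\le V(y_n)$. A second induction, using (3.3) and (3.4), gives for the same $n$
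$$a_nV\le a_{n_l+1}V(b_l)\ \text{ on }W_n^j,\qquad a_{n+1}V\le a_{n_l+1}V(b_l)\ \text{ on }Z_n .$$
Hence $V(e_{l+1})\le2a_{n_l+1}V(b_l)$. With $\eta_l=2(2a_{n_l+1}-1)V(x_0)$, we have $\eta_l\to0$ and
$$\rho(b_l)\ge R\quad\Longrightarrow\quad V(e_{l+1})\le V(b_l)+\eta_l.\tag{3.7}$$

**(III) Every level acts only finitely often.**

We derive a contradiction from (3.5)–(3.7).

First assume (i), and let $D=\operatorname{conv}\{e_l:l\ge0\}$. For each $w\in D$ and $\delta>0$, there are infinitely many $l$ with
$$\rho(b_l)>\rho(w)-\delta,\qquad V(b_l)<V(w)+\delta.\tag{3.8}$$
To see this, write $w$ as a combination of finitely many $e_i$ with positive weights. As functions of these weights, $-\rho$ and $V$ are finite and convex on a simplex, hence continuous on its relative interior. Approximate the weights by rational ones and use (M1).

Suppose that $\sup_D\rho<\infty$. By (3.8), there are $l_\nu\to\infty$ with $\rho(b_{l_\nu})\to\sup_D\rho$. By (3.6), $\rho(e_{l_\nu+1})$ has the same limit. Interlace these two sequences and apply Lemma 2.5 in $E^*$, with $Q=-\rho$. This gives $\|e_{l_\nu+1}^*-b_{l_\nu}^*\|\to0$, contrary to (3.5).

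Suppose instead that $\sup_D\rho=\infty$, and put $\gamma=\inf_DV$. Given $\delta\in(0,1)$, choose $w\in D$ with $V(w)<\gamma+\delta$. Then choose $w'\in D$ with
$$(1-\delta)\rho(w)+\delta\rho(w')>R+1 .$$
The point $w''=(1-\delta)w+\delta w'$ satisfies
$$\rho(w'')>R+1,\qquad V(w'')\le\gamma+\delta+2\delta V(x_0).$$
By (3.8), there are therefore $l_\nu\to\infty$ with $\rho(b_{l_\nu})\ge R$ and $V(b_{l_\nu})\to\gamma$. By (3.7), $V(e_{l_\nu+1})\to\gamma$ as well. Apply (L1) to the interlaced sequence in the convex set $\{w^*:w\in D\}$. This again contradicts (3.5).

Now assume (ii), so that $b_{l+1}=\frac12(b_l+e_{l+1})$. By (I), (3.5) and uniform convexity on bounded sets, there is $\delta>0$ such that for all $l\ge1$
$$\rho(b_{l+1})\ge\frac{\rho(b_l)+\rho(e_{l+1})}2+\delta,\qquad V(b_{l+1})\le\frac{V(b_l)+V(e_{l+1})}2-\delta .$$
The first inequality and (3.6) give $\rho(b_l)\to\infty$. The second and (3.7) then give $V(b_{l+1})\le V(b_l)-\delta/2$ for all large $l$. This is impossible, since $V\ge0$.

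**(IV) The sequence converges strongly to a point of $G$.**

Fix $j$. By (III), no level $\le j$ acts from some step $N_j$ on. The list of level $j$ is then constant, and (S3) shows that $\bigcup_{n\ge N_j}J(Z_n)$ lies in a ball of radius $1/j$. Since $j$ is arbitrary and $E^*$ is complete, there is $q\in E$ with
$$\max_{z\in Z_n}\|Jz-Jq\|\to0 .$$
By continuity of $J^{-1}$, for every $i$,
$$x_n\to q,\qquad u_n\to q,\qquad T_i^{m_n}x_n\to q,\qquad T_i(T_i^{m_n}x_n)\to q .$$
Thus $q\in C$, and $T_iq=q$ because $T_i$ is closed.

Since $\|Ju_n-Jx_n\|/r_n\to0$, inequality (2.1) gives $\liminf_nH(u_n,y)\ge0$ for all $y\in C$. Under (H2), this yields $q\in\Omega$.

Under (H1), we use Minty's argument. Conditions $(A_2)$ and $(A_4)$ for $H$ give $H(y,q)\le0$ for all $y\in C$. For $v_\tau=\tau y+(1-\tau)q$ with $0<\tau\le1$,
$$0=H(v_\tau,v_\tau)\le\tau H(v_\tau,y)+(1-\tau)H(v_\tau,q)\le\tau H(v_\tau,y).$$
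Dividing by $\tau$ and using $(A_3)$ gives $H(q,y)\ge0$. In both cases $q\in G$.

**(V) The limit satisfies (3.2).**

Let $p\in C$ be such that $V_p$ satisfies (L2). We claim that
$$a_nV_p+\rho\le V_p(x_0)\quad\text{on }W_n^0.\tag{3.9}$$
Equality holds for $n=0$. Assume (3.9) for $n$. At $w_n$, it says that $h_n(p)=\phi(p,x_0)+1-a_n$. Lemma 2.7(b) therefore gives
$$t_n+a_n\phi(p,x_n)\le\phi(p,x_0)+1-a_n,\tag{3.10}$$
that is, $a_nV_p(x_n)+t_n\le V_p(x_0)$.

By (3.4), $a_{n+1}V_p+\rho\le V_p(x_0)$ at each $[z,t_n]$ with $z\in Z_n$. The same bound holds on $W_n^0$, since $a_{n+1}<a_n$. Convexity of (3.1), together with (3.3), proves (3.9) for $n+1$.

Finally, $t_n\ge\phi(x_n,x_0)+1-a_n$ by (S1). Hence (3.10) yields
$$\phi(x_n,x_0)+a_n\phi(p,x_n)\le\phi(p,x_0).$$
Letting $n\to\infty$ proves (3.2). □

**Remark 3.3.** We compare Theorem 3.2 with [2] and its successors [5–8].

(a) For the mappings, the prescribed functions $\phi(p,\cdot)$, one for each solution $p$, are replaced by a single unknown Lyapunov function. Uniform Lipschitz continuity and asymptotic regularity are not assumed.

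(b) For the solution set, nonemptiness is a conclusion, and the set may be unbounded or nonconvex. For example, rotating each $x\in\mathbb R^2$ through the angle $\|x\|$ preserves $\|x\|^2$ and fixes infinitely many circles.

(c) For the equilibrium problem, (H2) allows nonmonotone data, provided that the resolvents satisfy (L2). Countably many problems are handled by putting the first $n$ resolvent values into $Z_n$; the proof is unchanged.

(d) For the algorithm, no projection onto an intersection of half-spaces is needed. By Lemma 2.7(a), (S1) is a search over one parameter. Rule (M1) is an exhaustive search and is mainly of theoretical interest, whereas (M2) only takes midpoints.

The next two theorems are consequences of Theorem 3.2.

**Theorem 3.4.** *Assume (E) and (H1). Let the $T_i$ be closed and $G\neq\emptyset$. Suppose that*
$$\phi(p,T_i^mx)\le(1+\nu_{i,m})\phi(p,x)+\mu_{i,m}(x),\quad\forall p\in G,\ x\in C,\ i,m\ge1,\tag{3.11}$$
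*where $\nu_{i,m},\mu_{i,m}(x)\ge0$ tend to $0$ as $m\to\infty$. Take $k_{i,m}=1+\nu_{i,m}+\mu_{i,m}$. Use (M1), or use (M2) if $E$ is uniformly smooth. Then $x_n\to\Pi_Gx_0$ strongly.*

*Proof.* By (3.11) and Lemma 2.3, $V_p$ is a Lyapunov function for each $p\in G$. If $E$ is uniformly smooth, then $V_p\circ J^{-1}$ is uniformly convex on bounded sets. Thus $x_n\to q\in G$, and (3.2) holds for all $p\in G$. Hence $q$ is the unique minimizer of $\phi(\cdot,x_0)$ on $G$. □

**Remark 3.5.** Two mappings and $\mu_{i,m}=0$ give the conclusion of [2, Theorem 3.1] for our scheme, without its Lipschitz and boundedness hypotheses. The intermediate-sense class corresponds to $\nu_{i,m}=0$ with $\mu_{i,m}$ independent of $x$. The total class of [5, 6] is defined by
$$\phi(p,T^mx)\le\phi(p,x)+\alpha_m\zeta(\phi(p,x))+\beta_m,$$
where $\alpha_m,\beta_m\to0$ and $\zeta$ is continuous and increasing. When $G$ is bounded, it is covered by $\mu_m(x)=\alpha_m\sup_{p\in G}\zeta(\phi(p,x))+\beta_m$.

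**Theorem 3.6.** *Let $X$ be any reflexive Banach space, $D\subset X$ nonempty, closed and convex, and $S_i:D\to D$ closed mappings. Suppose that a convex function $g:X\to[0,\infty]$ with domain $D$ is well posed on convex sets and satisfies*
$$g(S_i^mv)\le k_{i,m}(v)g(v),\quad\forall v\in D,\ i,m\ge1,$$
*with given factors $k_{i,m}(v)\ge1$ tending to $1$ as $m\to\infty$. Then a sequence constructed without using $g$ converges strongly to a common fixed point of the $S_i$.*

*Proof.* Renorm $X$ so that $X$ and $X^*$ are locally uniformly convex [25; see also 20]. Then $E=X^*$ satisfies (E), and the metric projection $P:X\to D$ is continuous. Put $C=E$, $H=0$ and $T_i=J^{-1}S_iPJ$.

The $T_i$ are closed, $K_r$ is the identity, and $T_i^m=J^{-1}S_i^mPJ$. Therefore $V=g\circ J$ is a Lyapunov function for the factors $k_{i,m}\circ PJ$. Apply Theorem 3.2(i) with $Jx_0\in D$. The sequence $\{Jx_n\}$ converges to a point $v$ with $v=S_iPv$ for all $i$. This point lies in $D$, so $S_iv=v$. □

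For instance, on $D$ we may take $g(v)=|v-p|^2$, where both the point $p$ and the equivalent strictly convex Kadec-Klee norm $|\cdot|$ are unknown.

**Example 3.7.** (a) On $\mathbb R^2$, let
$$T(s,t)=\big(-t|t|,\ \operatorname{sgn}(s)\sqrt{|s|}\big),\qquad V(s,t)=s^2+t^4 .$$
Then $T$ is continuous, $V\circ T=V$ and $T^2=-I$, so $F(T)=\{0\}$. Theorem 3.2(ii) applies with $H=0$ and all factors equal to 1.

On the other hand, $T^{4m+1}(s,0)=(0,\sqrt s)$ for $s>0$. In *every* norm, therefore, $\limsup_m\|T^mx\|>\|x\|$ when $x=(s,0)$ and $s$ is small. No renorming puts $T$ into the classes of [2, 5–8]. In the Euclidean norm, with $0<s<1/4$ and $z=(x+Tx)/2$, the half-space $\{v:\phi(v,z)\le\phi(v,x)\}$ excludes the only fixed point.

Now take the product of $T$ with the nonexpansive mapping $U$ of [13], for which Mann's midpoint iteration fails to converge strongly. That failure persists for the product. Theorem 3.2(ii) still applies, with Lyapunov function $s^2+t^4+\|y-p\|^2$ for $p\in F(U)$.

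(b) Let $C=E$ be a Hilbert space, and let $\Theta=0$ and $\psi=0$. Suppose that $A$ is continuous, vanishes at $p$, and is monotone for an unknown equivalent inner product with norm $|\cdot|$. It need not be monotone for the given inner product. By Minty's theorem, $K_r=(I+rA)^{-1}$ is everywhere defined and $|\cdot|$-nonexpansive, so (H2) holds. Theorem 3.2(ii) applies to any closed mappings with $|T_i^mx-p|^2\le k_{i,m}(x)|x-p|^2$.

We finish by showing that two features of Definition 3.1 cannot be dropped, at least in nonseparable spaces. By a *method* we mean a deterministic rule that produces sequences of evaluation points and iterates, each depending only on the previously observed values of the mappings.

**Proposition 3.8.** *Let $\Gamma$ be uncountable.*

(a) *On $\ell_2(\Gamma)\times\mathbb R$, consider pairs of continuous affine mappings that have a common fixed point and have, each separately, a Lyapunov function with factors 1. No method converges strongly to a common fixed point for all such pairs.*

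(b) *On $\ell_2\times\ell_2(\Gamma)$, consider Lipschitz mappings that have a unique fixed point $p$ and do not increase $|\cdot-p|$ for some equivalent norm. No method converges strongly to $p$ for all such mappings. Thus well-posedness at the global minimum alone does not suffice.*

*Proof.* Let $\delta_\gamma$ $(\gamma\in\Gamma)$ be the unit vectors of $\ell_2(\Gamma)$.

(a) Put $S(x,t)=(x,0)$ and $T_\gamma(x,t)=(x,1-x(\gamma))$. These mappings do not increase, respectively,
$$\|x-\delta_\gamma\|^2+t^2\qquad\text{and}\qquad\|x-\delta_\gamma\|^2+(t-1+x(\gamma))^2 .$$
Both functions are Lyapunov functions by Lemma 2.6(b). The common fixed points are the points $(x,0)$ with $x(\gamma)=1$.

Run the method on $S$ and the mapping $(x,t)\mapsto(x,1)$. If this run stops at some stage, consider the part produced so far. All its evaluation points and iterates are supported in one countable subset of $\Gamma$. For $\gamma$ outside that subset, the run on $(S,T_\gamma)$ is identical. Its iterates stay at distance at least 1 from the common fixed points.

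(b) We use a variant of Kakutani's shift mapping. For $y=(y_1,y_2,\dots)\in\ell_2$, put
$$T_\gamma(y,x)=\Big(\big((\|x-\delta_\gamma\|-\|y\|)^+,\,y_1,\,y_2,\dots\big),\ x\Big).$$
This mapping is Lipschitz and does not increase $\max\{\|y\|,\|x-\delta_\gamma\|\}$. At a fixed point all coordinates of $y$ are equal, so $y=0$ and then $x=\delta_\gamma$.

When $x(\gamma)=0$, we have $\|x-\delta_\gamma\|=(1+\|x\|^2)^{1/2}$, which does not depend on $\gamma$. Run the method on the mapping obtained by this substitution, and choose $\gamma$ as in (a). The run on $T_\gamma$ is identical, and its iterates stay at distance at least 1 from $(0,\delta_\gamma)$. □
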